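# Lower Bounds on the Round Complexity of Constraint-Distributed Continuous Greedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Constraint-Distributed Continuous Greedy (CDCG), due to Robey, Adibi, Schlotfeldt, Hassani and Pappas, lets $n$ networked agents approach a $(1-1/e)$ approximation for monotone submodular maximization, with each agent choosing one of its own actions. We ask how many rounds it needs before its average iterate is within a small fixed $\epsilon$ of this ratio.

We prove that $O(n\log n/(1-\beta))$ rounds always suffice, where $1-\beta$ is the spectral gap. We then construct objectives showing that $\Omega(n/((1-\beta)\log n))$ rounds are necessary for every lazy vertex-transitive weight matrix. On a ring, every symmetric choice of weights needs $\Omega(n^3/\log n)$ rounds. With lazy uniform weights on a large ring, the worst-case ratio is at most $0.47$ for all horizons between $Cn^2$ and $cn^3/\log n$, whereas sequential greedy reaches $1/2$ in $O(n)$ rounds. Coverage objectives behave differently: for every lazy weight matrix, the number of rounds they require is the maximum hitting time of the associated random walk, up to constant factors. The lower bounds concern CDCG itself, not all distributed algorithms.

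## 1. Introduction

Many tasks in sensing and robotics ask each of $n$ agents to select one action from its own set $\mathcal Y_i$, so as to solve

$$
\text{maximize } f(\mathcal S)\quad\text{subject to}\quad |\mathcal S\cap\mathcal Y_i|\le 1,\quad i=1,\dots,n, \tag{1}
$$

where $f$ is monotone and submodular. The sequential greedy algorithm (SGA) obtains half of the optimum. It can be run in $2n$ rounds on any connected network by passing a token around a spanning tree. Robey et al. (2021) proposed CDCG, in which all agents act simultaneously and exchange information by averaging. They proved that $T$ rounds give

$$
\Big(1-\frac1e\Big)\mathrm{OPT}-O\Big(\frac{n^{5/2}(LD^2+DG)}{(1-\beta)T}\Big), \tag{2}
$$

where $L$, $D$ and $G$ depend on the instance. This bound raises three questions:

- *(Team size)* How much of the factor $n^{5/2}$ is necessary?
- *(Network)* Can well-chosen weights make CDCG faster than SGA?
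- *(Objective)* Is coverage, the objective on which CDCG was tested, representative of the worst case?

**Contributions.** We measure the value of the average iterate relative to the optimum, and we fix a small accuracy $\epsilon$.

First, we show that a number of rounds proportional to $n$ times the mixing time suffices, regardless of the number of actions and of $L$, $D$ and $G$ (Theorem 1).

Our main result is that this bound is optimal up to logarithmic factors for all lazy vertex-transitive weight matrices. On rings and tori of fixed dimension, no symmetric choice of weights improves it by more than one logarithm (Theorem 2). On large rings and tori with lazy uniform weights, there is also a polynomially wide range of horizons in which the guarantee of CDCG is worse than that of SGA.

Finally, for coverage objectives and any lazy weight matrix, the number of rounds is of the order of the maximum hitting time (Theorem 3). The lower bound holds without laziness, so CDCG needs $\Omega(n)$ rounds on every network.

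## 2. Related work

The closest work is that of Robey et al. (2021), which combines the continuous greedy method of Calinescu et al. (2011) with the consensus analysis of Mokhtari et al. (2018). It proves (2) but gives no lower bound on the number of rounds. Rezazadeh and Kia (2023) replace averaging by maximum consensus. Zhang et al. (2025) study an online version, with guarantees that depend on the spectral gap. Xu and Tzoumas (2026) compare the decision times of several coordination methods. We know of no published lower bound for CDCG that depends on the network.

For discrete greedy algorithms, Gharesifard and Smith (2017) and Grimsman et al. (2018) construct instances in which agents duplicate work because they cannot see each other. Averaging gives some protection against such instances: an agent that sees too little of distant agents sees correspondingly too much of nearby ones. Theorem 3 shows that this protection is effective for coverage. Theorem 2 shows that it can be defeated in general.

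Balkanski and Singer (2018) and Li et al. (2020) prove round lower bounds for all algorithms that make polynomially many value queries. At fixed accuracy, those bounds are at most logarithmic. Ours are polynomial but apply to one algorithm. In convex optimization, Vogels et al. (2022) also find that the spectral gap alone does not describe the effect of averaging.

Our proofs use several known devices. Making an objective uninformative on typical sets goes back to Nemhauser and Wolsey (1978) and Vondrák (2013). Li et al. (2020) combine submodular functions in product form. We find clusters using random hyperplanes (Goemans and Williamson, 1995) and the Markov type inequality for the real line (Ball, 1992).

## 3. Preliminaries

**Notation.** Logarithms are natural. We write $\mathbf y(a)$ for the coordinate of $\mathbf y$ indexed by action $a$, and $\partial_a$ for the corresponding partial derivative. The ground set $\mathcal Y$ is the disjoint union of the sets $\mathcal Y_i$. The optimal value of (1) is $\mathrm{OPT}$.

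**Background and relevant definitions.** Let $f$ be normalized, monotone and submodular. Its multilinear extension is the polynomial $F$ that satisfies $F(\mathbf y)=\mathbb E f(\mathcal R)$ on the unit cube, where $\mathcal R$ contains each action $a$ independently with probability $\mathbf y(a)$. We use the following standard facts (Calinescu et al., 2011).

On the cube, $\partial_aF(\mathbf y)$ is the expected marginal value of $a$ given $\mathcal R\setminus\{a\}$. It is nonnegative and nonincreasing in $\mathbf y$. If $\{o_1,\dots,o_n\}$ is optimal, then

$$
\sum_i\partial_{o_i}F(\mathbf y)\ge \mathrm{OPT}-F(\mathbf y). \tag{3}
$$

The maximum of $F$ over the matroid polytope $\mathcal P$ of (1) equals $\mathrm{OPT}$.

In a *coverage function*, each action covers a subset of a finite set of nonnegatively weighted points, and $f(\mathcal S)$ is the total weight covered.

A weight matrix $\mathbf W$ is *admissible* if it is nonnegative, symmetric, stochastic and supported on the communication graph with loops, and its eigenvalues $1=\lambda_1\ge\dots\ge\lambda_n$ satisfy $\beta:=\max_{k\ge2}|\lambda_k|<1$. It is *lazy* if $w_{ii}\ge1/2$ for all $i$, in which case $\mathbf W\succeq0$ and $\beta=\lambda_2$. It is *vertex-transitive* if it is invariant under a transitive group of permutations of the agents. Define

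$$
\kappa_{ij}(d)=n(\mathbf W^d)_{ij},\qquad
\tau=\max_i\frac1n\sum_{d\ge0}\sum_j|\kappa_{ij}(d)-1|,\qquad
H=\max_i\sum_{d\ge0}(\kappa_{ii}(d)-1).
$$

We have $\tau\ge1$, and $\tau$ is at most a constant times the total variation mixing time. The $d$th term in $\tau$ is at most $\min\{2,\sqrt n\beta^d\}$, so $\tau=O(\log n/(1-\beta))$.

The quantity $H$ is the largest expected time for the random walk to hit a given agent from a uniform start. It is within a factor of two of the maximum hitting time (Levin and Peres, 2017, Chapter 10).

## 4. Problem Statement

CDCG starts from $\mathbf y_i^0=\mathbf 0$. In round $t=1,\dots,T$, agent $i$ chooses $\mathbf v_i^t$ to maximize $\langle\nabla F(\mathbf y_i^{t-1}),\mathbf v\rangle$ over nonnegative vectors supported on $\mathcal Y_i$ with total mass at most one. It then sets

$$
\mathbf y_i^t=\sum_jw_{ij}\mathbf y_j^{t-1}+\frac nT\mathbf v_i^t .
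$$

We call $\mathbf y_i^t$ the *view* of agent $i$. The views and their average are

$$
\mathbf y_i^t=\frac1T\sum_{s\le t}\sum_j\kappa_{ij}(t-s)\,\mathbf v_j^s,
\qquad
\bar{\mathbf y}^t=\frac1T\sum_{s\le t}\sum_j\mathbf v_j^s. \tag{4}
$$

A view need not be feasible. The average $\bar{\mathbf y}^T$ always lies in $\mathcal P$, and each agent knows its own block of it. It is also the point whose value is bounded first in the proof of (2). We therefore take it as the fractional output.

**Problem 1 (Worst-case ratio of CDCG).** *Given an admissible $\mathbf W$, let $\rho(\mathbf W,T)$ be the infimum of $F(\bar{\mathbf y}^T)/\mathrm{OPT}$ over all instances of (1) and all tie-breaking rules. Let $\rho_{\rm cov}(\mathbf W,T)$ be the same infimum over coverage instances. Determine how large $T$ must be for these ratios to reach $1-1/e-\epsilon$.*

Since $5/8<1-1/e-0.007$, a ratio of at most $5/8$ rules out every $\epsilon\le0.007$.

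## 5. Hard Instances for CDCG

### 5.1 Intuition for the constructions

Let

$$
g_i(t)=\sum_{d<t}\kappa_{ii}(d).
$$

Agent $i$ sees its own first $t$ choices with total weight $g_i(t)/T$, while their true weight is $t/T$. Call $(\mathbf W,T)$ *skewed* if some agent has $g_i(t)>3t/2$ for all $1\le t\le T$, and *balanced* otherwise. In the skewed case, that agent overestimates its own past work, and a simple coverage instance misleads it.

In the balanced case we use clusters of agents that exchange little information over $\Delta$ rounds. We divide time into slots of roughly this length and give each agent one action per slot. Within a slot, actions from the same cluster add up without loss, while actions from different clusters overlap. The overlap begins only above a threshold, so it is almost invisible while the slot is in use.

By the time the overlap becomes visible, the agents must have moved to a new slot, and they must have moved together. To arrange this, we use the fact that every view has total mass exactly $nt/T$, however poorly the network mixes. A very small quadratic term in the objective turns this mass into a common clock.

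### 5.2 Description of the instances

**The skewed case.** Let $i$ be an agent witnessing skewness, and let $\xi>0$ be small. Agent $i$ has actions $a$ and $o$. Every other agent $j$ has one action $a_j$. The points are as follows.

| Point | Weight | Covered by |
|---|---|---|
| shared point | $2/5$ | $a$ and $o$ |
| private point | $3/5-\xi$ | $o$ |
| one for each $j\ne i$ | $3/(5(n-1))$ | $a$ and $a_j$ |

**Proposition 1.** *If $(\mathbf W,T)$ is skewed, then $\rho_{\rm cov}(\mathbf W,T)\le5/8$.*

**The balanced case.** Partition the agents into clusters $\mathcal C_1,\dots,\mathcal C_r$, some possibly empty, and let $\mathcal C(i)$ be the cluster of $i$. Put

$$
p_c=\frac{|\mathcal C_c|}{n},\qquad
\alpha=1-\prod_c(1-p_c),\qquad
\mathrm{leak}(\Delta)=\frac1{n\Delta}\sum_{d<\Delta}\sum_i\sum_{j\notin\mathcal C(i)}(\mathbf W^d)_{ij}.
$$

**Proposition 2.** *For every $r\ge2$ and $0<\eta\le1/(12r)$ there are $C_0\ge1$ and $n_0$ with the following property. Suppose that $n\ge n_0$, that $(\mathbf W,T)$ is balanced, and that an even integer $\Delta$ satisfies*

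$$
C_0\log n\le n\Delta/T\le\sqrt n,\qquad \mathrm{leak}(\Delta)\le\eta^2 .
$$

*Then $\rho(\mathbf W,T)\le1-e^{-\alpha}+O(r\eta)$, with an absolute implied constant.*

The instance uses the parameters

$$
\omega=\frac{\Delta}{1+3\eta},\quad \mu=\frac{n\omega}{T},\quad B=\Big\lceil\frac n\mu\Big\rceil,\quad Q=\Big\lceil\frac1\eta\Big\rceil,\quad \nu=\frac\mu Q,
$$

$$
h=\lceil4\eta\nu\rceil,\qquad M=\lceil(1+5\eta)\nu\rceil .
$$

Let $z_{ij}=T^{-1}\sum_{d<\Delta}\kappa_{ij}(d)$, so that $\sum_jz_{ij}=n\Delta/T$. Call agent $i$ *good* if $\sum_{j\notin\mathcal C(i)}z_{ij}\le\eta n\Delta/T$. By Markov's inequality, at least $(1-\eta)n$ agents are good. We divide the good agents into $Q$ *teams*, chosen in Appendix C to be evenly spread over the clusters and the views.

Every agent $i$ has *slot actions* $a_{i,0},\dots,a_{i,B}$. A good agent has one further action $o_i$, and $\mathcal O$ denotes the set of these actions. For $\mathbf x\in\mathbb Z_{\ge0}^r$ define

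$$
\varphi(\mathbf x)=\sum_c\min\{x_c,h\}+M\Big(1-\prod_c\chi(x_c)\Big),\qquad
\chi(x)=\min\Big\{1,\Big(1-\frac{x-h}{M}\Big)_+\Big\}.
$$

Let $x_c^{q,b}(\mathcal S)$ count the actions $a_{j,b}\in\mathcal S$ whose owner $j$ is in team $q$ and cluster $c$. Set

$$
J_q(\mathcal S)=\min\Big\{1,\frac1n\sum_{b=0}^B\varphi(\mathbf x^{q,b}(\mathcal S))\Big\},\qquad
f_0(\mathcal S)=1-\Big(1-\frac{|\mathcal S\cap\mathcal O|}{n}\Big)\prod_{q=1}^Q(1-J_q(\mathcal S)).
$$

The clock and the full objective are

$$
K(\mathcal S)=\sum_{a_{i,b}\in\mathcal S}\Big(10n^3-b^2-\frac{2(B-b)}{\mu}\,|\mathcal S\setminus(\mathcal O\cup\mathcal Y_i)|\Big),
\qquad f=f_0+n^{-6}K. \tag{5}
$$

## 6. Convergence Analysis

In the following statements, $\mathbf W$ is admissible and $c$, $C$, $n_0$ are positive absolute constants. The assumptions are collected in Appendix A, and the proofs are in Appendices B and C.

**Theorem 1.** *If $0<\epsilon<1/2$ and $T\ge Cn\tau\epsilon^{-1}\log(1/\epsilon)$, then $\rho(\mathbf W,T)\ge1-1/e-\epsilon$.*

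Our main theorem limits further improvement.

**Theorem 2.**

*(a) If $n\ge n_0$, $\mathbf W$ is vertex-transitive and*

$$
T\le\frac{cn}{(1-\lambda_2)\log n},
$$

*then $\rho(\mathbf W,T)\le5/8$.*

*(b) Let the communication graph be the torus $\mathbb Z_m^k$, with $m\ge n_0$ and $n=m^k$. For every admissible $\mathbf W$ on this graph and every $T\le cnm^2/\log n$, we have $\rho(\mathbf W,T)\le5/8$. If also $T\ge3H$, then $\rho(\mathbf W,T)\le0.47$.*

The number $0.47$ comes from using many small clusters. Then $\alpha$ approaches $1-1/e$, and $1-e^{-(1-1/e)}\approx0.4685$.

**Theorem 3.**

*(a) If $T\le H/4$, then $\rho_{\rm cov}(\mathbf W,T)\le5/8$. Moreover, $H\ge(n-1)/2$.*

*(b) If $\mathbf W$ is lazy, then $\rho_{\rm cov}(\mathbf W,T)\ge1-1/e-C\sqrt{H/T}$ for every $T$.*

## 7. Consequences for Standard Networks

For fixed $k$, the lazy simple random walk on $\mathbb Z_m^k$ has mixing time $O(m^2)$. Its maximum hitting time has order $n^2$ for $k=1$, order $n\log n$ for $k=2$, and order $n$ for $k\ge3$ (Levin and Peres, 2017, Chapters 5 and 10). For the complete graph with all weights $1/n$, we have $\tau<2$ and $H=n-1$.

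For fixed $\epsilon\le0.007$, the theorems give the following numbers of rounds. The ring and tori carry lazy uniform weights.

| Network | Coverage | All objectives: necessary | All objectives: sufficient |
|---|---|---|---|
| Complete graph | $\Theta(n)$ | $\Omega(n)$ | $O(n)$ |
| Ring | $\Theta(n^2)$ | $\Omega(n^3/\log n)$ | $O(n^3)$ |
| Torus, $k=2$ | $\Theta(n\log n)$ | $\Omega(n^2/\log n)$ | $O(n^2)$ |
| Torus, fixed $k\ge3$ | $\Theta(n)$ | $\Omega(n^{1+2/k}/\log n)$ | $O(n^{1+2/k})$ |

The bounds in the third column hold for every admissible choice of weights.

## 8. Conclusion

At fixed accuracy, the number of rounds that CDCG needs is $n/(1-\beta)$, up to logarithmic factors, for every lazy vertex-transitive weight matrix. For coverage objectives and lazy weights, it is the hitting time, which can be polynomially smaller. Hence experiments on coverage need not reflect the worst case, and on no network does CDCG need asymptotically fewer rounds than SGA.

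We have not closed the logarithmic gaps or determined the optimal dependence on $\epsilon$. Nor do we claim that Theorem 1 is tight on every irregular network.

## Appendix A: Assumptions for Theorems 1–3

There are $n\ge2$ agents with finite nonempty action sets. The objective is normalized, monotone and submodular, with $\mathrm{OPT}>0$. The matrix $\mathbf W$ is admissible and does not change over time. Gradients are exact. When a view leaves the unit cube, the algorithm uses the gradient of the polynomial $F$ at that view.

The hard instances may depend on $\mathbf W$ and $T$, and they work under every tie-breaking rule. The bound in Proposition 1 also holds after any rounding that uses only actions selected during the run. The bound in Proposition 2 also holds in expectation when each agent independently draws one action from its block of $\bar{\mathbf y}^T$. In that instance, all views stay in the cube.

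## Appendix B: Preliminary Lemmas

Lemma 1 compares gradients at nearby points. Lemmas 2 and 3 collect the facts we need about the weights.

**Lemma 1.** *If $\gamma>0$ and $\mathbf y,\mathbf y'\in[0,1-\gamma]^{\mathcal Y}$, then for every action $a$,*

$$
\partial_aF(\mathbf y')\ge\big(1-\|\mathbf y-\mathbf y'\|_1/\gamma\big)\,\partial_aF(\mathbf y).
$$

*Proof.* We have $\partial_aF(\mathbf y')\ge\partial_aF(\mathbf y\vee\mathbf y')$. A sample from $\mathbf y\vee\mathbf y'$ is the union of a sample from $\mathbf y$ and an independent sample with probabilities $(\mathbf y'(b)-\mathbf y(b))_+/(1-\mathbf y(b))$. The second sample is empty with probability at least $1-\|\mathbf y-\mathbf y'\|_1/\gamma$. Marginal values are nonnegative, so the claim follows. ∎

**Lemma 2.** *For every admissible $\mathbf W$, the following hold.*

1. *The sum of $\kappa_{ij}(d)$ over any $t$ consecutive values of $d$ is at most $g_j(t)$.*
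2. *$H\ge(n-1)/2$. If $n\ge3$ and $T\ge3H$, then $(\mathbf W,T)$ is balanced.*
3. *If $(\mathbf W,T)$ is balanced, then $T\ge2n/3$ and $H<4T$. Moreover, for every $i$ and every even $\Delta$, we have $g_i(T)\le3T$ and $g_i(\Delta)\le3\Delta+T/2$.*

*Proof.* The sum in part 1 is $n$ times the expected number of visits to $j$ during $t$ consecutive steps of a walk started at $i$. Apply the strong Markov property at the first such visit. In particular, $g_i$ is subadditive.

Let $\mathbf e_k$ be orthonormal eigenvectors of $\mathbf W$, and put $\sigma_{ik}=n\,\mathbf e_k(i)^2$. Then

$$
\kappa_{ii}(d)-1=\sum_{k\ge2}\sigma_{ik}\lambda_k^d,\qquad
g_i(t)-t=\sum_{k\ge2}\sigma_{ik}\frac{1-\lambda_k^t}{1-\lambda_k}. \tag{6}
$$

Every term of the second sum is nonnegative. For even $\Delta\le t$ we have $\lambda_k^\Delta\ge\lambda_k^t$, and hence

$$
g_i(\Delta)-\Delta\le g_i(t)-t. \tag{7}
$$

Since $\sum_{k\ge2}\sigma_{ik}=n-1$ and $1-\lambda_k\le2$, we get $H\ge(n-1)/2$. Letting $t\to\infty$ in (7) gives $g_i(\Delta)\le\Delta+H$. If $n\ge3$ and $T\ge3H$, the even number $\Delta\in\{T-1,T\}$ is at least $2H$. Thus $g_i(\Delta)\le3\Delta/2$ for all $i$, which proves part 2.

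For part 3, choose $t_i\in[1,T]$ with $g_i(t_i)\le3t_i/2$. Since $g_i(1)=n$, we have $T\ge2n/3$. Subadditivity gives

$$
g_i(t)\le\tfrac32(t+t_i). \tag{8}
$$

Thus $g_i(T)\le3T$, and $g_i(\Delta)\le3\Delta$ when $\Delta\ge t_i$. When $\Delta<t_i$ is even, (7) gives $g_i(\Delta)\le\Delta+T/2$.

It remains to bound $H$. Choose $i$ with $\sigma_{i2}\ge1$. By (6) and the inequality $1-\lambda^d\le d(1-\lambda)$, valid on $[-1,1]$,

$$
\frac{t_i}2\ge\sum_{d<t_i}\lambda_2^d\ge t_i-\frac{t_i^2(1-\lambda_2)}2 .
$$

Hence $1-\lambda_2\ge1/T$. For the odd number $t\in\{T,T+1\}$, it follows that $\lambda_k^t\le1/e$ for all $k\ge2$. By (6) and (8),

$$
(1-1/e)H\le\max_i\,(g_i(t)-t)\le5T/2,
$$

so $H<4T$. ∎

**Lemma 3.** *If $\mathbf W$ is lazy, then $H\ge n-1$, and for all $i,j$,*

$$
\sum_{d\ge0}|\kappa_{ij}(d)-1|\le H,\qquad |\kappa_{ij}(d)-1|\le\frac H{d+1}.
$$

*Proof.* The matrix with entries $\kappa_{ij}(d)-1$ is positive semidefinite. Each entry is therefore bounded in absolute value by the mean of the two corresponding diagonal entries. By (6), each diagonal entry is nonnegative and nonincreasing in $d$. It starts at $n-1$, and its sum over $d$ is at most $H$. ∎

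## Appendix C: Proofs of the Main Results

Throughout, $F_t=F(\bar{\mathbf y}^t)$. This sequence is nondecreasing and bounded by $\mathrm{OPT}$.

### C.1 Proof of Theorem 1

Normalize $\mathrm{OPT}=1$ and put $\delta=2n\tau/T$. We may assume $\delta\le1/4$. By (4),

$$
\|\mathbf y_i^{t-1}-\bar{\mathbf y}^t\|_1\le n\tau/T+n/T\le\delta .
$$

For $t\le(1-2\delta)T$, both points lie in $[0,1-\gamma_t]^{\mathcal Y}$, where $\gamma_t=1-t/T-\delta\ge\delta$. Set $\theta_t=(1-\delta/\gamma_t)^2$ for these $t$, and $\theta_t=0$ for larger $t$.

Apply Lemma 1, the choice of $\mathbf v_i^t$, Lemma 1 again, and (3). This gives

$$
F_t-F_{t-1}\ge\frac1T\sum_i\langle\nabla F(\bar{\mathbf y}^t),\mathbf v_i^t\rangle
\ge\frac{\theta_t}T\sum_i\partial_{o_i}F(\bar{\mathbf y}^t)\ge\frac{\theta_t}T(1-F_t).
$$

Since $1/T\le\delta$, a harmonic sum gives $T^{-1}\sum_t(1-\theta_t)=O(\delta\log(1/\delta))$. Therefore

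$$
1-F_T\le\prod_t(1+\theta_t/T)^{-1}\le1/e+O(\delta\log(1/\delta)).
$$

The last term is at most $\epsilon$ when $C$ is large enough. ∎

### C.2 Proof of Proposition 1

Suppose that agent $i$ has chosen $a$ in rounds $1,\dots,t$, where $0\le t<T$. Its view $\mathbf y$ has $\mathbf y(o)=0$ and $\mathbf y(a)=g_i(t)/T\ge3t/(2T)$. The view has total mass at most $nt/T$, so $\sum_{j\ne i}\mathbf y(a_j)\le(n-1)t/T$. Differentiating the polynomial $F$ gives

$$
\partial_aF(\mathbf y)=1-\frac{3}{5(n-1)}\sum_{j\ne i}\mathbf y(a_j)\ge1-\frac{3t}{5T}>0,
$$

$$
\partial_oF(\mathbf y)=1-\xi-\frac25\mathbf y(a)\le1-\xi-\frac{3t}{5T}.
$$

Thus agent $i$ chooses $a$ again. By induction it never chooses $o$. Every set avoiding $o$ has value at most $1$, whereas $\mathrm{OPT}=8/5-\xi$. Let $\xi\to0$. ∎

### C.3 Proof of Proposition 2

We take $n$ large in terms of $r$ and $\eta$. By Lemma 2, $T\ge2n/3$, and so we may assume $\eta\omega\ge1$, $\eta\nu\ge1$ and $3/\mu\le\eta/2$. The same lemma shows that every interval $I$ of at most $\Delta$ consecutive nonnegative integers satisfies

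$$
\frac1T\sum_{d\in I}\kappa_{ij}(d)\le\frac12+\frac{3\Delta}T\le1. \tag{9}
$$

In particular, $z_{ij}\in[0,1]$.

By Bernstein's inequality, a sum of independent $[0,1]$-valued variables with mean at most $u\le2\nu$ exceeds $u+\eta\nu$ with probability at most $e^{-\eta^2\nu/5}$. Choose $C_0$ so that this probability is at most $n^{-10}$.

**Choosing the teams.** Assign each good agent to a uniformly random team. By Bernstein's inequality and a union bound, some assignment satisfies the following for every good $i$, every team $\mathcal T$ and every cluster $\mathcal C_c$:

$$
\sum_{j\in\mathcal T}z_{ij}\le(1+4\eta)\nu,\qquad
\sum_{j\in\mathcal T\setminus\mathcal C(i)}z_{ij}\le3\eta\nu,\qquad
|\mathcal T\cap\mathcal C_c|\le\frac{(p_c+\eta)n}Q. \tag{10}
$$

Indeed, the three means are at most $(1+3\eta)\nu$, $2\eta\nu$ and $p_cn/Q$, respectively. Fix such an assignment. Each team has at most $2n/Q\le n/6$ members.

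**The objective is monotone and submodular.** Increasing $x_c$ by one increases $\varphi$ by

$$
\begin{cases}
1,&x_c<h,\\
\prod_{c'\ne c}\chi(x_{c'}),&h\le x_c<h+M,\\
0,&x_c\ge h+M.
\end{cases} \tag{11}
$$

This quantity lies in $[0,1]$ and is nonincreasing in every coordinate. Hence each $J_q$ is monotone and submodular, with marginal values at most $1/n$.

The factors in $f_0$ depend on disjoint sets of actions. Each marginal value of $f_0$ is thus a product of nonnegative nonincreasing set functions, so $f_0$ is monotone and submodular.

The clock $K$ is quadratic with nonpositive quadratic coefficients. We have $B\le n$ and $\mu\ge1$, and there are at most $2n^2$ slot actions. The marginal value of a slot action in $K$ therefore lies in $[n^3,10n^3]$. It follows that $f$ is normalized, monotone and submodular, and that

$$
0\le f-f_0\le20/n,\qquad \mathrm{OPT}\ge f(\mathcal O)\ge1-\eta. \tag{12}
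$$

**The agents follow the clock.** Call slot $b$ *open* in round $s$ if $|b-(s-1)/\omega|\le1/2+\eta$. Each slot is open during at most $(1+2\eta)\omega+1\le\Delta$ consecutive rounds.

We claim that every $\mathbf v_i^s$ is a probability vector supported on slot actions that are open in round $s$. Assume this for $s\le t$, where $0\le t<T$, and let $\mathbf y=\mathbf y_i^t$. By (4) and (9), $\mathbf y$ lies in the cube. It vanishes on $\mathcal O$, and its mass outside $\mathcal Y_i$ is

$$
X=\frac{nt-g_i(t)}T .
$$

Since $g_i(t)\le3T$, we have $|X/\mu-t/\omega|\le3/\mu\le\eta/2$.

The partial derivative of the multilinear extension of $K$ with respect to $a_{i,b}$ is

$$
10n^3-b^2-\frac{2(B-b)X}{\mu}-\sum_{j\ne i}\sum_{b'}\frac{2(B-b')}{\mu}\,\mathbf y(a_{j,b'}).
$$

This equals $-(b-X/\mu)^2$ plus a term that does not depend on $b$. Let $b^*\in\{0,\dots,B\}$ be an integer nearest to $X/\mu$. Slot $b^*$ is open in round $t+1$, and every slot $b$ that is not open has $|b-X/\mu|>(1+\eta)/2$. The term $n^{-6}K$ therefore favors $b^*$ over each such slot by at least $\eta n^{-6}/2$. It favors $a_{i,b^*}$ over $o_i$, and over the zero vector, by at least $n^{-3}$.

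If $i$ is not good, then $f_0$ does not depend on its actions, and the claim follows.

Suppose that $i$ is good and belongs to team $q$. Let $\mathcal R$ be a sample from $\mathbf y$, let $F_0$ be the multilinear extension of $f_0$, and put

$$
\Gamma=\frac1n\prod_{q'\ne q}\big(1-\mathbb EJ_{q'}(\mathcal R)\big)\le\frac1n .
$$

Then $\partial_aF_0(\mathbf y)\le\Gamma$ for every $a\in\mathcal Y_i$, including $a=o_i$.

Slot $b^*$ is still open, so all its earlier uses occurred within the last $\Delta$ rounds. Thus $\mathbf y(a_{j,b^*})\le z_{ij}$ for every $j$. By (10), except with probability $2n^{-10}$,

$$
\sum_cx_c^{q,b^*}(\mathcal R)\le M,\qquad
\sum_{c:\,\mathcal C_c\ne\mathcal C(i)}x_c^{q,b^*}(\mathcal R)\le h .
$$

By Lemma 2, each agent's block of $\mathbf y$ has mass at most $3$. Team $q$ thus has mass at most $n/2$, and $\mathcal R$ contains fewer than $n$ of its actions except with probability $e^{-\Omega(n)}$.

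When all these events hold, the truncation in $J_q$ has no effect. By (11), adding $a_{i,b^*}$ to $\mathcal R\setminus\{a_{i,b^*}\}$ then increases $J_q$ by exactly $1/n$. Consequently

$$
\partial_{a_{i,b^*}}F_0(\mathbf y)\ge\Gamma-n^{-9}.
$$

This error is smaller than both margins supplied by the clock, which completes the induction.

**The value of the output.** The claim shows that $\bar{\mathbf y}^T$ vanishes on $\mathcal O$ and that all its coordinates are at most $\Delta/T$. Let $\mathcal S$ be any random set with these marginals whose intersections with the different sets $\mathcal Y_i$ are independent. This covers both the definition of $F(\bar{\mathbf y}^T)$ and independent local rounding. By (10),

$$
\mathbb E\,x_c^{q,b}(\mathcal S)\le(p_c+\eta)\frac{n\Delta}{QT}\le(p_c+\eta)M .
$$

The counts for different clusters are independent, and $\chi(x)\ge(1-x/M)_+$. Hence

$$
\mathbb E\varphi(\mathbf x^{q,b}(\mathcal S))\le rh+M\Big(1-\prod_c(1-p_c-\eta)_+\Big)\le(\alpha+O(r\eta))\,\nu .
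$$

There are at most $n/\mu+2$ slots, and $\mu\le\sqrt n$. Thus $\mathbb EJ_q(\mathcal S)\le(\alpha+O(r\eta))/Q$. The teams are independent, so

$$
\mathbb Ef_0(\mathcal S)=1-\prod_q\big(1-\mathbb EJ_q(\mathcal S)\big)\le1-e^{-\alpha}+O(r\eta).
$$

Together with (12), this proves the proposition. ∎

**Remark.** If $\mathbf W$ is lazy and $T\ge H/\eta^2$, the same bound holds for $F(\mathbf y_i^T)/\mathrm{OPT}$ at every agent $i$. By Lemma 3, the actions of a slot that closed before round $(1-\eta)T$ have coordinates at most $(1+\eta)\Delta/T$ in $\mathbf y_i^T$. Their expected counts are therefore still at most $(p_c+\eta)M$. The remaining slots form an $O(\eta)$ fraction of all slots, and $\varphi\le rh+M\le2\nu$ everywhere.

### C.4 Proof of Theorem 2

If $(\mathbf W,T)$ is skewed, Proposition 1 gives the bound $5/8$. By Lemma 2, this case cannot occur when $T\ge3H$. We may therefore assume that $(\mathbf W,T)$ is balanced.

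In each part we fix absolute constants $r$ and $\eta$, take $C_0$ from Proposition 2, and set

$$
\Delta=2\lceil C_0T\log n/n\rceil .
$$

Since $T\ge2n/3$, for large $n$ we have $C_0\log n\le n\Delta/T\le4C_0\log n\le\sqrt n$. It remains to find suitable clusters.

**(a)** Take $r=2$. Project the standard basis vectors onto the eigenspace of $\lambda_2$. By transitivity, the projections have equal length. Rescale them to unit vectors $\mathbf u_i$. Then

$$
\sum_i\mathbf u_i=\mathbf 0,\qquad \sum_j(\mathbf W^d)_{ij}\langle\mathbf u_i,\mathbf u_j\rangle=\lambda_2^d .
$$

Split the agents by a uniformly random hyperplane through the origin. Agents $i$ and $j$ are separated with probability $\pi^{-1}\arccos\langle\mathbf u_i,\mathbf u_j\rangle$. This lies between $(1-\langle\mathbf u_i,\mathbf u_j\rangle)/\pi$ and $\|\mathbf u_i-\mathbf u_j\|/2$.

Averaging the lower estimate over all pairs gives $\mathbb E[p_1p_2]\ge1/(2\pi)$. Since $p_1p_2\le1/4$, we have $p_1p_2\ge1/20$ with probability greater than $1/2$.

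The upper estimate, Jensen's inequality and $1-\lambda_2^d\le d(1-\lambda_2)$ give

$$
\mathbb E\,\mathrm{leak}(\Delta)\le\sqrt{\Delta(1-\lambda_2)/2}\le\sqrt{2C_0c}.
$$

For small $c$, Markov's inequality gives $\mathrm{leak}(\Delta)\le\eta^2$ with probability at least $1/2$.

Some partition has both properties, and for it $\alpha=1-p_1p_2\le19/20$. Since $1-e^{-19/20}<0.614$, Proposition 2 gives $\rho\le5/8$ when $\eta$ is a small enough constant.

**(b)** Let $\zeta(i)\in[0,m/2]$ be the cyclic distance of the first coordinate of $i$ from zero. This function changes by at most one along an edge, and it takes each value on at most $2n/m$ agents. Since $\mathbf I-\mathbf W^d\preceq d(\mathbf I-\mathbf W)$,

$$
\frac1n\sum_{i,j}(\mathbf W^d)_{ij}(\zeta(i)-\zeta(j))^2\le\frac dn\sum_{i,j}w_{ij}(\zeta(i)-\zeta(j))^2\le d. \tag{13}
$$

Let $8\le r\le m$. Cut the real line into intervals of length $m/r$ with a uniformly random shift, and cluster the agents by the interval containing $\zeta(i)$. There are at most $r$ nonempty clusters, each with $p_c\le4/r$. Thus

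$$
\alpha\le1-\exp\Big(-\frac1{1-4/r}\Big).
$$

Fix $r$ so large that this implies $1-e^{-\alpha}\le0.469$. Then fix $\eta$ so small that the error term in Proposition 2 is at most $0.001$.

Agents $i$ and $j$ are separated with probability at most $r|\zeta(i)-\zeta(j)|/m$. By (13),

$$
\mathbb E\,\mathrm{leak}(\Delta)\le r\sqrt\Delta/m\le2r\sqrt{C_0c}.
$$

For small $c$, some shift has $\mathrm{leak}(\Delta)\le\eta^2$. Proposition 2 now gives $\rho\le0.47$. ∎

### C.5 Proof of Theorem 3

Part (a) follows from Lemma 2 and Proposition 1.

For part (b), normalize $\mathrm{OPT}=1$ and put $\gamma=\sqrt{H/T}$. We may assume $\gamma\le1/10$. We consider only rounds up to $T_1=\lfloor(1-\gamma)T\rfloor$. By (4) and Lemma 3, in these rounds

$$
\bar{\mathbf y}^t(a)\le1-\gamma,\qquad |\mathbf y_i^t(a)-\bar{\mathbf y}^t(a)|\le\gamma^2. \tag{14}
$$

In particular, the views lie in the cube. Define the gain that the agents perceive in round $t$ by

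$$
P_t=\frac1T\sum_i\langle\nabla F(\mathbf y_i^{t-1}),\mathbf v_i^t\rangle\ge0 .
$$

For a point $p$, let $\mathcal E_p$ be the set of actions covering it, and put

$$
R^p(\mathbf y)=\prod_{a\in\mathcal E_p}(1-\mathbf y(a)),\qquad F^p=1-R^p .
$$

Then $F$ is the weighted sum of the functions $F^p$. Likewise, $P_t$ is the weighted sum of the corresponding quantities $P_t^p$.

**The perceived gain is large.** Let $p$ be a point covered by the optimal solution, and assign it to one agent $i$ with $o_i\in\mathcal E_p$. We have $\partial_{o_i}F^p(\mathbf y_i^t)\ge R^p(\mathbf y_i^t)$. Moreover,

$$
\mathbf y_i^t\le\bar{\mathbf y}^t+\frac1T\sum_{s\le t}\sum_j(\kappa_{ij}(t-s)-1)_+\mathbf v_j^s,
$$

and the right side lies in the cube by Lemma 3. Since gradients are nonincreasing,

$$
R^p(\bar{\mathbf y}^t)-R^p(\mathbf y_i^t)\le\frac1T\sum_{s\le t}\sum_j(\kappa_{ij}(t-s)-1)_+\langle\nabla F^p(\bar{\mathbf y}^s),\mathbf v_j^s\rangle .
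$$

By Lemma 3, the sum of the right side over $t$ is at most

$$
H\sum_s\langle\nabla F^p(\bar{\mathbf y}^s),\bar{\mathbf y}^s-\bar{\mathbf y}^{s-1}\rangle\le HF^p(\bar{\mathbf y}^T)\le H .
$$

The points covered by the optimal solution have total weight one. Summing over them and using the choice of $\mathbf v_i^{t+1}$, we obtain numbers $e_t\ge0$ with

$$
TP_{t+1}\ge1-F_t-e_t,\qquad \sum_{t<T_1}e_t\le H. \tag{15}
$$

**A potential records the perceived gain.** Fix any point $p$. For $a\in\mathcal E_p\cap\mathcal Y_j$, define

$$
\ell_a(s)=\frac{\mathbf v_j^s(a)}{T(1-\bar{\mathbf y}^{s-1}(a))},\qquad
\ell_j(s)=\sum_{a\in\mathcal E_p\cap\mathcal Y_j}\ell_a(s)\le\frac1{\gamma T}\le\gamma .
$$

Then $1-\bar{\mathbf y}^t(a)=\prod_{s\le t}(1-\ell_a(s))$. With $\psi(x)=1-e^{-x}$, set

$$
x_i(t)=(1-\gamma)\sum_{s\le t}\sum_j\kappa_{ij}(t-s)\,\ell_j(s),\qquad
\Phi_t^p=\frac1n\sum_i\psi(x_i(t)).
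$$

We first show that $R^p(\mathbf y_i^t)\le e^{-x_i(t)}$. For $a\in\mathcal E_p\cap\mathcal Y_j$, consider the partial sums

$$
Y_s=\frac1T\sum_{s'\le s}\kappa_{ij}(t-s')\,\mathbf v_j^{s'}(a).
$$

We have $Y_t=\mathbf y_i^t(a)$. Lemma 3 gives $|Y_s-\bar{\mathbf y}^s(a)|\le\gamma^2$, so $1-Y_s\le(1+\gamma)(1-\bar{\mathbf y}^s(a))$. Therefore

$$
-\log(1-Y_t)\ge\sum_{s\le t}\frac{Y_s-Y_{s-1}}{1-Y_{s-1}}\ge(1-\gamma)\sum_{s\le t}\kappa_{ij}(t-s)\,\ell_a(s).
$$

Summing over $a$ proves the assertion.

For $a\in\mathcal E_p$ we have $\partial_aF^p(\mathbf y)=R^p(\mathbf y)/(1-\mathbf y(a))$. The assertion and (14) thus imply

$$
(1-\gamma)P_t^p\le\sum_i\ell_i(t)\,e^{-x_i(t-1)}. \tag{16}
$$

Next, $x_i(t)=\sum_jw_{ij}x_j(t-1)+u_i$, where $u_i=(1-\gamma)n\ell_i(t)$. Since $n\le2H$, we have $u_i\le2\gamma$. Absorb $u_i$ into the term $j=i$ and apply Jensen's inequality:

$$
\psi(x_i(t))\ge\sum_jw_{ij}\psi(x_j(t-1))+w_{ii}\,e^{-x_i(t-1)}\big(1-e^{-u_i/w_{ii}}\big).
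$$

As $w_{ii}\ge1/2$, the last term is at least $(1-2\gamma)u_ie^{-x_i(t-1)}$. Averaging over $i$ and using (16) gives

$$
\Phi_t^p-\Phi_{t-1}^p\ge(1-4\gamma)P_t^p. \tag{17}
$$

**The potential tracks the true value.** Jensen's inequality and the product formula for $1-\bar{\mathbf y}^t(a)$ give

$$
\Phi_t^p\le\psi\Big(\sum_{s\le t}\sum_j\ell_j(s)\Big)\le F^p(\bar{\mathbf y}^t). \tag{18}
$$

Let $d_0=\lceil\gamma T\rceil$. By Lemma 3, $\kappa_{ij}(d)\ge1-\gamma$ for $d\ge d_0$. Also $\ell\ge-(1-\gamma)\log(1-\ell)$ for $0\le\ell\le\gamma$. Hence, whenever $t+d_0\le T_1$,

$$
x_i(t+d_0)\ge-(1-\gamma)^3\log R^p(\bar{\mathbf y}^t).
$$

By concavity of $\psi$,

$$
\Phi_{t+d_0}^p\ge(1-3\gamma)F^p(\bar{\mathbf y}^t). \tag{19}
$$

**Combining the estimates.** Let $\Phi_t$ be the weighted sum of the $\Phi_t^p$. By (18) and (19), we have $0\le\Phi_t\le F_t\le1$ and

$$
\sum_{t<T_1}(F_t-\Phi_t)\le d_0+3\gamma T .
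$$

Put $e_t'=F_t-\Phi_t+e_t+4\gamma$. These numbers are nonnegative, and their sum over $t<T_1$ is $O(\gamma T)$. By (15) and (17),

$$
1-\Phi_{t+1}\le\Big(1-\frac1T\Big)(1-\Phi_t)+\frac{e_t'}T .
$$

Iterating from $\Phi_0=0$ yields

$$
F_T\ge\Phi_{T_1}\ge1-\Big(1-\frac1T\Big)^{T_1}-O(\gamma)\ge1-\frac1e-O\Big(\sqrt{H/T}\Big).
$$

This proves part (b). ∎
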